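\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\Tt}{{\cal{T}}}
\newcommand{\Uu}{{\cal{U}}}
\newcommand{\Dd}{{\cal{D}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\proof}{\smallskip{\noindent\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medbreak}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theo}[lemma]{Theorem}
\newtheorem{coro}[lemma]{Corollary}

\title{Spectral coordinates for tridiagonal matrices \\
with clustered eigenvalues, and their conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eigenvalues and norming constants are poor coordinates for a Jacobi matrix
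with close eigenvalues, and so are bidiagonal coordinates.
We replace each cluster of eigenvalues by a small tridiagonal matrix.
The resulting {\it cluster coordinates} form a real analytic atlas
for the real symmetric tridiagonal $n \times n$ matrices with prescribed
numbers of eigenvalues in given disjoint open intervals,
reducible matrices and multiple eigenvalues included.

Let errors be absolute on the diagonal and relative off it.
At an irreducible matrix of norm at most $1$ whose clusters are
at least $\gamma$ apart, $\gamma \le 1$, both the passage to cluster coordinates
and the reconstruction have condition number $O(n^5/\gamma)$,
however close the eigenvalues within a cluster may be.
We deduce that any number of $QR$ steps with prescribed real shifts $s_m$
outside the spectrum, applied to a Jacobi matrix $T$ of norm at most $1$,
has condition number $O(n^{12}(1 + \sum_m 1/\dist(s_m, \spec T)))$.
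The bound is additive in the steps and requires no hypothesis on
eigenvalue gaps. The dependence on $\gamma$ and on the shifts is sharp;
the powers of $n$ are not claimed to be.
\end{abstract}

\medbreak

{\noindent\bf Keywords:} Jacobi matrix, inverse eigenvalue problem,
eigenvalue clusters, $QR$ iteration, forward stability.

\smallbreak

{\noindent\bf MSC-class:} 65F18; 65F15; 15A29.

\section{Introduction}

Let $T$ be a real symmetric tridiagonal matrix with diagonal entries
$a_1, \ldots, a_n$ and off-diagonal entries $b_1, \ldots, b_{n-1}$.
It is {\it irreducible} if no $b_k$ vanishes and a {\it Jacobi matrix}
if they are all positive. A Jacobi matrix is determined by its eigenvalues
$\lambda_i$ and its {\it norming constants} $w_i > 0$, the first entries of
its unit eigenvectors, or equivalently by the measure
$\mu = \sum_i w_i^2 \delta_{\lambda_i}$.
These data linearize the Toda flow and the $QR$ iteration
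(\cite{Moser}, \cite{Symes}), and there are good algorithms
to recover $T$ from them (\cite{BG}, \cite{GH}).

The parametrization has two defects. The first is that it misses
the reducible matrices. For simple spectrum this was repaired by
Leite, Saldanha and Tomei (\cite{LST}, \cite{LST2}), whose
{\it bidiagonal coordinates} cover the isospectral manifold
of \cite{Tomei} with one chart for each permutation.
The second defect appears when eigenvalues approach each other.
For small $\eps > 0$ the matrix
\[ T_\eps = \begin{pmatrix} 0 & \eps & 0 \\ \eps & 1 & \eps \\
0 & \eps & 0 \end{pmatrix} \]
has an eigenvalue near $-2\eps^2$ and another equal to $0$.
Adding $\eps^{3/2}$ to $a_1$ takes their squared norming constants
from about $(1/2, 1/2)$ to about $(0,1)$.
In the other direction, a displacement of about $2\eps^2$
merges the two eigenvalues, and a symmetric tridiagonal matrix with
a double eigenvalue is reducible, hence at distance at least $\eps$
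from $T_\eps$. So the trouble lies in using the eigenvalues themselves
as coordinates. Laurie (\cite{Laurie}) showed that reconstruction is accurate
if the gaps and the weights are known to high relative accuracy but,
as the example shows, the matrix does not determine them that well.

In this paper we construct spectral coordinates with neither defect.
Divide the spectrum into clusters, restrict $\mu$ to each cluster,
and record the mass and the Jacobi matrix of each restriction.
After a monomial change of variables, these data extend to
real analytic charts which cover all tridiagonal matrices having
the given numbers of eigenvalues in given disjoint open intervals,
whether or not the spectrum is simple (theorem \ref{theo:charts}).
If every cluster is a single eigenvalue we recover bidiagonal coordinates,
up to scaling.

The main result concerns conditioning.
Throughout, perturbations are measured in the absolute sense for the $a_k$
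and in the relative sense for the $b_k$, and likewise for the new coordinates.
Suppose that $T$ is irreducible, $\|T\| \le 1$,
and different clusters are at least $\gamma$ apart, $\gamma \le 1$.
Then {\it the direct and the inverse problem both have condition number
$O(n^5/\gamma)$}, and so does the orthogonal matrix which splits $T$
into its tridiagonal clusters (theorem \ref{theo:cond}).
Nothing is assumed about the gaps inside a cluster or the size of the $w_i$.
Every spectrum can be cut at its gaps of length at least $\gamma$,
leaving clusters of diameter less than $n\gamma$.
Thus one may choose a resolution $\gamma$ freely and pay only $1/\gamma$
for it, up to powers of $n$.

This allows us to control the growth of perturbations in the tridiagonal
$QR$ iteration. Parlett and Le (\cite{PL}) showed that a single step
can be forward unstable, but only for shifts very near an eigenvalue.
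For $N$ steps, multiplying one-step bounds gives an estimate
exponential in $N$, while passing through norming constants
gives one which depends on the smallest gap.
For the zero-shift algorithm on bidiagonal matrices,
Deift, Demmel, Li and Tomei (\cite{DDLT}) proved that, in logarithmic
variables, the Jacobian of the iteration grows asymptotically
at most linearly along each orbit, and they proposed studying the
accumulation of error in other eigenvalue algorithms in the same spirit.
We prove a linear bound which holds from the first step,
uniformly over Jacobi matrices with $\|T\| \le 1$:
for prescribed real shifts $s_1, \ldots, s_N$ outside the spectrum,
possibly between eigenvalues, the condition number of the $N$-th iterate
and of the accumulated orthogonal factor is
\[ O\bigg( n^{12} \Big( 1 + \sum_{m=1}^N \frac{1}{\dist(s_m, \spec T)}
\Big) \bigg) \]
(corollary \ref{coro:qr}). The shifts are held fixed as $T$ is perturbed;
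we say nothing about the feedback present in adaptive shift strategies.

Several earlier works touch on the construction.
Algorithms for the Jacobi matrix of a sum of measures are given in
\cite{FG} and \cite{EGK}. Parlett (\cite{Parlett}) built approximate bases
for the invariant subspace of a tight cluster out of eigenvectors of
submatrices. For a fixed spectrum with multiplicities,
Mart\'{\i}nez Torres (\cite{MT}) found coordinates in which
the isospectral set is a union of coordinate subspaces.
The sensitivity of Krylov bases to unstructured perturbations,
which can be arbitrarily large, is studied in \cite{CGK}.
We know of no earlier polynomial bound for splitting or merging clusters
which is independent of the inner gaps.

In section 2 we express the derivatives of Lanczos vectors as sums of residues,
and in section 3 we construct the charts.
Individual residues may be huge. The heart of the paper is section 4,
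where their sum is bounded by moving the contour of integration
onto a level curve. Sections 5 and 6 draw the consequences
and section 7 contains examples.
The letter $K$ denotes absolute constants, not always the same;
$\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\section{Measures and Lanczos vectors}

We begin with classical facts (\cite{BG}, \cite{Moser}).
Let $\mu$ be a positive measure on $\RR$ with $m$ atoms and let
$p_1, \ldots, p_m$ be its orthonormal polynomials,
$p_k$ having degree $k-1$ and positive leading coefficient.
The {\it Jacobi matrix of $\mu$} has entries $T_{kl} = \int x p_k p_l \, d\mu$.
Set
\[ b_0 = \mu(\RR)^{1/2}, \qquad d_k = b_0 b_1 \cdots b_{k-1}. \]
The leading coefficient of $p_k$ is $1/d_k$.
For $y = b_0 e_1$ we have $p_k(T) y = e_k$, and $\mu$ is the
{\it spectral measure} of the pair $(T,y)$, that is,
$y^\ast f(T) y = \int f \, d\mu$ for all $f$.
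With atoms and masses as coordinates for $\mu$, the map $\mu \mapsto (b_0, T)$
is a diffeomorphism onto the set of pairs formed by
a positive number and an $m \times m$ Jacobi matrix.
When a measure carries a tilde or an index, so do the objects attached to it.

Define
\[ q_l(z) = \int \frac{p_l(x)}{z-x} \, d\mu(x), \qquad
G_{kl}(z) = \int \frac{p_k(x) p_l(x)}{z-x} \, d\mu(x). \]
As a polynomial in $x$, the quotient $(p_k(z) - p_k(x))/(z-x)$ has
leading term $x^{k-2}/d_k$ (it is zero for $k=1$).
Integrating it against $p_l$, we obtain
\begin{equation}
p_k q_l = G_{kl} \quad (k \le l), \qquad
p_{l+1} q_l = G_{l+1,l} + 1/b_l.
\label{eq:green} \end{equation}

A dot will denote the derivative at a given point of a $C^1$ curve.
The size of a variation of an irreducible matrix, and that of
a measure {\it at scale $\ell > 0$}, are
\[ |\dot T| = \max\Big( \max_k |\dot a_k|, \
\max_{k \ge 1} \Big| \frac{\dot b_k}{b_k} \Big| \Big), \qquad
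|\dot\mu|_\ell = \max\Big( \max_k \frac{|\dot a_k|}{\ell}, \
\max_{k \ge 0} \Big| \frac{\dot b_k}{b_k} \Big| \Big). \]
If the support of $\mu$ has diameter at most $\ell$, then
\begin{equation}
b_k \le \ell/2 \quad (k \ge 1), \qquad \|\dot T\| \le 2 \ell \, |\dot\mu|_\ell.
\label{eq:scale} \end{equation}

Splitting and merging are instances of one operation.
Let $B$ be a real symmetric matrix with a cyclic vector $y$,
and let $I$ be an open interval, possibly $\RR$, which meets the spectrum
and whose endpoints are not eigenvalues.
Let $\tilde\mu$ be the restriction to $I$ of the spectral measure of $(B,y)$.
The {\it Lanczos vectors} $\xi_j = (1_I \tilde p_j)(B) y$ form an orthonormal
basis of the invariant subspace associated with $I$,
in which $B$ is represented by $\tilde T$.
Write $\Res_C$ for the sum of the residues at the points of a set $C$.
Given a variation of $(B,y)$, set
\begin{equation}
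Z_{ij} = \xi_i^\ast (1_I \tilde p_j)(B) \dot y +
\Res_I \Big( \tilde p_j(z) \, \xi_i^\ast (z-B)^{-1} \dot B (z-B)^{-1} y \Big),
\qquad i \ge j.
\label{eq:Z} \end{equation}

\begin{lemma}
\label{lemma:var}
We have $\xi_i^\ast \dot\xi_j = Z_{ij}$ for $i > j$.
The derivative of $\log \tilde d_j$ is $Z_{jj}$, and that of $\tilde a_j$ is
\[ \xi_j^\ast \dot B \xi_j + 2 \tilde b_j Z_{j+1,j} - 2 \tilde b_{j-1} Z_{j,j-1}, \]
where terms involving an undefined $Z$ are omitted.
\end{lemma}

\proof
Write $(1_I \tilde p_j)(B)$ as a Cauchy integral and differentiate $\xi_j$.
The variations of $y$ and $B$ contribute $Z_{ij}$ to $\xi_i^\ast \dot\xi_j$.
The variation of the polynomial $\tilde p_j$ is $-\tilde p_j$ times the
derivative of $\log \tilde d_j$, plus terms of lower degree.
It contributes nothing if $i > j$, and minus that derivative if $i = j$.
Since $\xi_j^\ast \dot\xi_j = 0$, the first two claims follow.
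For the third, differentiate $\tilde a_j = \xi_j^\ast B \xi_j$
and use the three-term recurrence for $B \xi_j$, together with
$\xi_{j-1}^\ast \dot\xi_j = - \xi_j^\ast \dot\xi_{j-1}$.
\qed

\section{Cluster coordinates}

Fix disjoint open intervals $I_1, \ldots, I_r$ and positive integers
$n_1, \ldots, n_r$ with sum $n$. Let $\Tt$ be the open set of
real symmetric tridiagonal matrices having $n_c$ eigenvalues in $I_c$
for each $c$, counted with multiplicity.
These $n_c$ eigenvalues form a {\it cluster}.

Charts are indexed by {\it words}: maps
$\pi: \{1, \ldots, n\} \to \{1, \ldots, r\}$ which give the {\it color} $c$
to exactly $n_c$ positions.
Let $k_c$ be the number of positions of color $c$ among the first $k$.
Define $\Uu_\pi$ to be the set of $T \in \Tt$ such that, whenever $b_k = 0$,
the leading $k \times k$ block of $T$ has $k_c$ eigenvalues in $I_c$ for all $c$.
Each $\Uu_\pi$ contains all irreducible matrices of $\Tt$.
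Listing the colors of the eigenvalues block by block,
we see that the sets $\Uu_\pi$ cover $\Tt$.

For $(\alpha,\beta) \in \RR^n \times \RR^{n-1}$ write
$\beta_{[k,l)} = \beta_k \cdots \beta_{l-1}$, with $\beta_{[k,k)} = 1$.
Let $A$ be the symmetric matrix with diagonal $\alpha$, with
\[ A_{kl} = A_{lk} = \beta_{[k,l)} \quad
\textrm{if $k < l$ are successive positions of one color,} \]
and with all other entries zero.
The positions of color $c$ carry a tridiagonal matrix $A_c$,
and $A$ is the direct sum of the $A_c$, shuffled according to $\pi$.
The domain of the chart is the open set
\[ \Dd_\pi = \{ (\alpha,\beta) \;|\; \spec A_c \subset I_c \textrm{ for all } c \}. \]
Let $\hat y$ be the sum of the vectors $e_k$ over the first positions $k$
of the $r$ colors, and put
$D = \diag(\beta_{[1,1)}, \ldots, \beta_{[1,n)})$ and $y = D \hat y$.

If all $\beta_k$ are positive, let $\mu = \mu_\pi(\alpha,\beta)$ be
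the spectral measure of $(A,y)$. Its restriction $\mu_c$ to $I_c$
has Jacobi matrix $A_c$, and
\begin{equation}
\alpha_k = a^c_j, \qquad \beta_{[1,k)} = d^c_j \qquad
\textrm{if $k$ is the $j$-th position of color $c$.}
\label{eq:dict} \end{equation}
Hence $\mu_\pi$ is a diffeomorphism from the part of $\Dd_\pi$ where $\beta > 0$
to the set of measures with $n_c$ atoms in each $I_c$ and no others,
taken up to a scalar factor.
We want to extend the Jacobi matrix of $\mu_\pi(\alpha,\beta)$
to all of $\Dd_\pi$. Following \cite{LST},
we shall use an $LU$ and then a $QR$ factorization.

Let $\hat A$ be obtained from $A$ by replacing each pair of entries
$A_{kl}, A_{lk}$ above, $k<l$, by $\beta_{[k,l)}^2$ and $1$ respectively.
Then $\hat A = D^{-1} A D$ when $D$ is invertible.
Consider the Krylov matrix
$\hat V = (\hat y, \hat A \hat y, \ldots, \hat A^{n-1} \hat y)$.
The count of zeros in the next proof is the classical one for
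Angelesco systems of multiple orthogonal polynomials (\cite{NS}).

\begin{lemma}
\label{lemma:ang}
The leading principal minors of $\hat V$ do not vanish on $\Dd_\pi$.
\end{lemma}

\proof
Let $P \ne 0$ be a real polynomial such that the first $k$ entries of
$P(\hat A) \hat y$ vanish. We must show that $\deg P \ge k$,
and it suffices to find $k_c$ zeros of $P$ in each $I_c$,
counted with multiplicity.

Let $\chi_{c,j}$ be the characteristic polynomial of the leading
$j \times j$ block of $A_c$, and $\hat A_c$ the part of $\hat A$ of color $c$.
By the three-term recurrence,
\begin{equation}
\chi_{c,j}(\hat A_c) e_1 = e_{j+1} \quad (0 \le j < n_c), \qquad
\chi_{c,n_c}(\hat A_c) e_1 = 0.
\label{eq:chi} \end{equation}
Therefore $P = \sum_{k_c \le j < n_c} x_j \chi_{c,j} + Y \chi_{c,n_c}$
for some numbers $x_j$ and some polynomial $Y$.

If $A_c$ is irreducible, this says that $P$ is orthogonal to all
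polynomials of degree less than $k_c$ for the spectral measure $\nu$
of $(A_c, e_1)$. Let $S$ be the monic polynomial formed with the zeros of $P$
in the convex hull of $\spec A_c$. The quotient $P/S$ does not vanish on this hull.
If $\deg S < k_c$, then $0 = \int P S \, d\nu = \int (P/S) S^2 d\nu$
forces $S$ to vanish at all $n_c \ge k_c$ atoms, which is impossible.
If $A_c$ is reducible, approximate it by irreducible matrices,
keeping $x_j$ and $Y$ fixed. The resulting polynomials tend to $P$ and have
at least $k_c$ zeros in a fixed compact subinterval of $I_c$.
By Hurwitz's theorem, so does $P$.
\qed

Thus $\hat V = \hat L \hat U$, with $\hat L$ lower unipotent and
$\hat U$ upper triangular and invertible.
Define a lower unipotent matrix by
$L_{kl} = \beta_{[l,k)} \hat L_{kl}$ for $l \le k$, so that $L D = D \hat L$.
Factor $L = QR$ with $Q$ orthogonal, $R$ upper triangular and
$R_{kk} \hat U_{kk} > 0$. All these matrices are analytic on $\Dd_\pi$. Set
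\[ \Phi_\pi(\alpha,\beta) = Q^\ast A Q. \]
We call $(\alpha,\beta)$ the {\it cluster coordinates} of this matrix.

\begin{theo}
\label{theo:charts}
For every word $\pi$, the map $\Phi_\pi$ is a real analytic diffeomorphism
from $\Dd_\pi$ onto $\Uu_\pi$, which is open and dense in $\Tt$.
The quotients $b_k/\beta_k$ extend to positive analytic functions.
If all $\beta_k$ are positive, $\Phi_\pi(\alpha,\beta)$ is the Jacobi matrix
of $\mu_\pi(\alpha,\beta)$ and the columns of $Q$ are the Lanczos vectors of $(A,y)$.
\end{theo}

\proof
Put $T = \Phi_\pi(\alpha,\beta)$ and assume first that $D$ is invertible.
The Krylov matrix of $(A,y)$ is $D \hat V = Q W$,
where $W = R D \hat U$ is upper triangular.
Hence $W^{-1} T W$ is a companion matrix with unit subdiagonal.
So $T$ is upper Hessenberg and, being symmetric, tridiagonal, with
\begin{equation}
b_k = \frac{W_{k+1,k+1}}{W_{kk}} =
\beta_k \, \frac{R_{k+1,k+1} \hat U_{k+1,k+1}}{R_{kk} \hat U_{kk}}.
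\label{eq:bbeta} \end{equation}
By continuity, $T$ is tridiagonal and $b_k$ is given by the last expression
throughout $\Dd_\pi$.
Since $Q e_1$ is a positive multiple of $y$,
the last two sentences of the statement follow.
If $\beta_k = 0$, then $A$, $L$ and $Q$ split after position $k$,
so that the leading blocks of $T$ and $A$ have the same spectrum.
Thus $T \in \Uu_\pi$.

Changing the sign of $\beta_k$ conjugates $A$, $L$, $Q$ and $T$ by
one diagonal matrix of signs, and its only effect on $T$ is to change
the sign of $b_k$. It is therefore enough to consider a stratum on which
some specified $\beta_k$ vanish and the others are positive.
We claim that $\Phi_\pi$ maps it diffeomorphically onto
the corresponding stratum of $\Uu_\pi$.

The zeros of $\beta$ divide the positions into blocks.
Let $J = \{k+1, \ldots, k'\}$ be one of them and let a subscript $J$
indicate restriction to $J$. Then $T_J = Q_J^\ast A_J Q_J$ is a Jacobi matrix,
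and the first column of $Q_J$ is proportional to that of $L_J$.
To find this column, set
\[ P = \prod_c \chi_{c,k_c}, \qquad \rho_c = P/\chi_{c,k_c}. \]
The matrix $\hat A$ is block lower triangular.
By equation \ref{eq:chi}, the first $k$ entries of $P(\hat A) \hat y$ vanish
and its restriction to $J$ is $\sum_c \rho_c(\hat A_J) e_{l_c}$,
where $c$ runs over the colors present in $J$ and $l_c$
is the first position of color $c$ in $J$.
Column $k+1$ of $\hat L$ is also obtained by applying to $\hat y$
a polynomial in $\hat A$ of degree $k$, and it also starts with $k$ zeros.
By lemma \ref{lemma:ang} the two polynomials are proportional.
The first column of $L_J$ is therefore proportional to
\[ \sum_c \beta_{[k+1,l_c)} \, \rho_c(A_J) e_{l_c}. \]
In other words, $T_J$ is the Jacobi matrix of $\rho^2 \mu_J$, where $\mu_J$
is the measure attached to the word $\pi|_J$ and the coordinates
inside $J$, and $\rho$ equals $\rho_c$ on $I_c$.
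The function $\rho$ has no zeros on these intervals and depends only on the
coordinates in earlier blocks. With those fixed, the coordinates inside $J$
thus parametrize diffeomorphically the Jacobi matrices having
the number of eigenvalues in each $I_c$ prescribed by $\pi|_J$.
The dependence on the blocks is triangular, and the claim follows.

So $\Phi_\pi$ is a bijection onto $\Uu_\pi$.
Where $\beta_k = 0$, equation \ref{eq:bbeta} shows that $db_k$ is
a nonzero multiple of $d\beta_k$. A vector in the kernel of the differential
of $\Phi_\pi$ is therefore tangent to the stratum, and by the claim it is zero.
The inverse function theorem completes the proof.
\qed

When $r = n$, words are permutations, $\alpha$ is the permuted spectrum and,
for Jacobi matrices, $\beta_k$ is a quotient of consecutive permuted norming
constants. By the formulae in section 3 of \cite{LST}, this is the $k$-th
bidiagonal coordinate up to a nonzero factor depending only on the eigenvalues.

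\section{A bound for residues}

In this section $X \subset \RR$ is a set with at most $n$ points,
and $C \subset X$ is at distance at least $\gamma > 0$ from $X \setminus C$.
Put
\[ \eta = \frac{\gamma}{48 n^2}. \]
We first need an inequality of Bernstein--Walsh type:
a rational function which is bounded on an arc stays bounded near it.

\begin{lemma}
\label{lemma:arc}
Let $\sigma$ be a simple arc containing points $z_0, z_1$ with
$|z_1 - z_0| = \gamma/4$. Let $F$ be a rational function with at most $4n$
poles on the Riemann sphere, counted with multiplicity,
all at distance at least $\gamma/2$ from $z_0$.
If $|F| \le M$ on $\sigma$, then $|F(z)| \le e^8 M$ for $|z - z_0| \le \eta$.
\end{lemma}

\proof
We may assume $z \notin \sigma$. Let $\varphi$ map the unit disk conformally
onto the complement of $\sigma$ in the sphere, with $\varphi(0) = z$,
and let $S(x) = (x - z_0)/(x - z_1)$.
The function $g = S \circ \varphi$ is holomorphic and univalent, and has no zeros.
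Koebe's one-quarter and growth theorems (\cite{Duren}, chapter 2) give
$|g'(0)| \le 4|g(0)|$ and
$|g(\zeta) - g(0)| \le |g'(0)| \, |\zeta|/(1-|\zeta|)^2$, whence
\[ |g(\zeta)| \le |g(0)| \Big( \frac{1+|\zeta|}{1-|\zeta|} \Big)^2. \]
Now $|g(0)| \le 8\eta/\gamma = 1/(6n^2)$, while $|g(\zeta)| \ge 2/3$
if $\varphi(\zeta)$ is a pole of $F$. For such $\zeta$ we get
$(1+|\zeta|)/(1-|\zeta|) \ge 2n$, and so $1/|\zeta| \le 1 + 2/n$.
Multiply $F \circ \varphi$ by the Blaschke product which cancels its poles.
The maximum principle yields $|F(z)| \le (1+2/n)^{4n} M \le e^8 M$.
\qed

Call a rational function $u$ {\it admissible} if it has real coefficients,
its finite poles are simple and lie in $X$, and $u(z) = O(|z|^n)$ at infinity.
Let $u_C$ be the sum of its principal parts at the points of $C$.
In the next lemma neither $u$ nor $v$ is assumed to be of moderate size.

\begin{lemma}
\label{lemma:key}
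Let $\theta$ be a probability measure on $X$ and
\[ \omega(z) = \frac{1}{\gamma^2} + \int \frac{d\theta(x)}{|z-x|^2}. \]
If $u$ and $v$ are admissible and each of $|uv|$, $|u_C|^2$ and $|v_C|^2$
is at most $4\omega$ outside $X$, then $|\Res_C (u \, v_C)| \le K n^3/\gamma$.
\end{lemma}

\proof
We may assume that neither $u$ nor $v$ is identically zero.
The closed squares of side $\gamma$ centered at the points of $C$,
with sides parallel to the axes, unite into at most $n$ disjoint
rectangles $\Delta$, of total perimeter at most $4n\gamma$.
Each $\Delta$ is at distance at least $\gamma/2$ from the points of $X$
outside it, and $\partial\Delta$ is at distance at least $\gamma/2$ from all of $X$.
In particular $\omega \le 5/\gamma^2$ on $\partial\Delta$. The function
\[ F = (u - u_C)(v - v_C) = uv + u_C v_C - u \, v_C - v \, u_C \]
is real on the real axis. It has at most $4n$ poles,
all in $X \setminus C$ or at infinity, so it is holomorphic on the rectangles.

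Choose $\kappa \in [1,2]$ such that the level set $\Sigma = \{ |u/v| = \kappa \}$
of the rational function $u/v$ is a smooth curve, possibly empty,
which is transversal to the sides of the rectangles and misses their corners.
This excludes only finitely many $\kappa$.
Since $u/v$ is a quotient of polynomials of degree at most $2n$,
the set $\Sigma$ lies on a real algebraic curve of degree at most $4n$.
Counting intersections with horizontal and vertical lines, we see that
$\Sigma$ meets each $\partial\Delta$ in at most $16n$ points,
and has length at most $8nh$ inside any such square of side $h$,
whatever its center.

Where $|u/v| \le \kappa$ we have $|u|^2 \le 8\omega$ and
hence $|u \, v_C| \le K\omega$.
Where $|u/v| \ge \kappa$ we have $|v|^2 \le 4\omega$ and
hence $|u \, v_C + F| \le K\omega$. In particular,
\begin{equation}
|F| \le K \omega \quad \textrm{on } \Sigma \setminus X.
\label{eq:level} \end{equation}
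In the integral of $u \, v_C$ over the boundaries $\partial\Delta$
we may thus discard the part where $|u/v| \le \kappa$ and replace
the integrand by $-F$ on the rest, with a total error of at most $Kn/\gamma$.
Now apply Cauchy's theorem to $F$ on $\Delta \cap \{ |u/v| > \kappa \}$.
The set $\Sigma \cap \Delta$ consists of closed curves,
over which $F$ integrates to zero,
and of at most $8n$ disjoint simple arcs $\sigma$ with ends on $\partial\Delta$.
Since $\Res_C(u \, v_C)$ is real, we conclude that
\begin{equation}
2\pi \, |\Res_C(u \, v_C)| \le \frac{Kn}{\gamma} +
\sum_\sigma \Big| \operatorname{Im} \int_\sigma F \, dz \Big|,
\label{eq:arcs} \end{equation}
the sum being over the arcs in all rectangles.

Let $\Sigma'$ be the part of $\Sigma$ inside the rectangles which is at distance
at least $\eta$ from $C$, and hence from $X$. Its length is at most $8n^2\gamma$.
For $x \in X$, a decomposition into dyadic annuli about $x$ gives
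$\int_{\Sigma'} |z-x|^{-2} |dz| \le 64 n/\eta$. By equation \ref{eq:level},
\begin{equation}
\int_{\Sigma'} |F| \, |dz| \le
K \Big( \frac{n^2}{\gamma} + \frac{n}{\eta} \Big) \le \frac{K n^3}{\gamma}.
\label{eq:far} \end{equation}

It remains to handle the arcs $\sigma \subset \Delta$ which come within
distance $\eta$ of $C$. Let $z_0$ and $z_0'$ be the first and last points of
$\sigma$ at distance $\eta$ from $C$. The parts of $\sigma$ before $z_0$
and after $z_0'$ are accounted for by equation \ref{eq:far}.
Between these points, equation \ref{eq:level} is of no use.
But the imaginary part of the integral from $z_0$ to $z_0'$
equals $H(z_0') - H(z_0)$, where $H$ is the imaginary part of
a primitive of $F$ on $\Delta$, and {\it $H$ can be chosen to vanish on the real axis}.

The part of $\sigma$ before $z_0$ starts at distance at least $\gamma/2$ from $C$,
so it contains a point at distance $\gamma/4$ from $z_0$. On this part,
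\[ |F| \le M_\Delta = K \big( \gamma^{-2} + \theta(\Delta) \, \eta^{-2} \big). \]
The vertical segment from $z_0$ to the real axis has length at most $\eta$,
and lemma \ref{lemma:arc} gives $|H(z_0)| \le e^8 \eta M_\Delta$.
The same holds for $z_0'$. Since $\sum_\Delta \theta(\Delta) \le 1$,
the middle parts of all arcs contribute to equation \ref{eq:arcs} at most
\[ K n \eta \sum_\Delta M_\Delta \le
K \Big( \frac{n^2 \eta}{\gamma^2} + \frac{n}{\eta} \Big) \le \frac{K n^3}{\gamma}. \]
\qed

The integrands in equation \ref{eq:Z} contain a polynomial for one measure
times a function $q_l$ for another. Such a product may be enormous,
but exchanging the two measures gives a partner which compensates for it.

\begin{prop}
\label{prop:res}
Let $\mu$ and $\tilde\mu$ be positive measures on $X$ which agree on $C$, and set
\[ g_{ik}(z) = \int_C \frac{\tilde p_i(x) p_k(x)}{z-x} \, d\mu(x). \]
For $j \le i$, the quantity $|\Res_C (\tilde p_j \, q_l \, g_{ik})|$ is at most
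$K n^3/\gamma$ if $k \le l$, and at most $K n^3 \max(1/\gamma, 1/b_l)$ if $k = l+1$.
\end{prop}

\proof
Let $\tau = 1$ in the first case and $\tau = \min(1, b_l/\gamma)$ in the second. Take
\[ u = \tau \, \tilde p_j q_l, \qquad v = \tilde q_i p_k, \qquad
\theta = \tfrac12 \big( p_k^2 \mu + \tilde p_j^2 \tilde\mu \big). \]
The functions $u$ and $v$ are admissible and, since the measures agree on $C$,
we have $u_C = \tau g_{jl}$ and $v_C = g_{ik}$. By the Cauchy--Schwarz inequality,
each of $g_{jl}$, $g_{ik}$, $\tilde G_{ji}$ and $G_{kl}$
has modulus at most $\sqrt{2\omega}$. By equation \ref{eq:green},
\[ |uv| = |\tilde p_j \tilde q_i| \; |\tau p_k q_l| \le
|\tilde G_{ji}| \, \big( |G_{kl}| + 1/\gamma \big) \le 4\omega. \]
Apply lemma \ref{lemma:key} and divide by $\tau$.
\qed

\section{Conditioning of cluster coordinates}

Let $\mu$ be a measure with $n$ atoms, $n_c$ of them in $I_c$,
and let $\mu_c$ be its restriction to $I_c$.
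Let $T$ and $A_c$ be the Jacobi matrices of $\mu$ and $\mu_c$,
and let $A$ be the direct sum of the $A_c$, with rows labeled $(c,j)$.
As in section 3, $T = Q^\ast A Q$, where
\[ Q_{(c,j),k} = \int p^c_j \, p_k \, d\mu_c. \]
The columns of $Q$ are the Lanczos vectors of $(A, \sum_c b_0^c e_{(c,1)})$ for $I = \RR$.
Its rows of color $c$ are the Lanczos vectors of $(T, b_0 e_1)$ for $I = I_c$.
For use in section 6, we let $\mu$ and the clusters have different scales.

\begin{prop}
\label{prop:scales}
Assume that atoms in different intervals are at least $\gamma$ apart.
Let $\ell, \ell' \ge \gamma$, where $\ell$ bounds the diameter of the support of $\mu$
and $\ell'$ bounds the diameters of the clusters. For a variation of $\mu$, put
$\eps = |\dot\mu|_\ell$ and $\eps' = \max_c |\dot\mu_c|_{\ell'}$. Then
\[ \eps' + \frac{\|\dot Q\|}{n} \le K n^4 \, \frac{\ell}{\gamma} \, \eps, \qquad
\eps + \frac{\|\dot Q\|}{n} \le K n^4 \, \frac{\ell'}{\gamma} \, \eps'. \]
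\end{prop}

\proof
For the first inequality, take $B = T$, $y = b_0 e_1$ and $I = I_c$ in section 2,
so that $\tilde\mu = \mu_c$. If $C$ is the cluster in $I_c$,
equation \ref{eq:Z} reads
\[ Z_{ij} = \delta_{ij} \frac{\dot b_0}{b_0} +
\sum_{|k-l| \le 1} \dot T_{kl} \, \Res_C (\tilde p_j \, q_l \, g_{ik}). \]
We have $|\dot T_{kl}| \le \ell \eps$ and $|\dot T_{l+1,l}| \le b_l \eps$.
By proposition \ref{prop:res}, $|Z_{ij}| \le K n^4 (\ell/\gamma) \eps$ for $i \ge j$.
Since $b^c_0 = d^c_1$ and $b^c_j = d^c_{j+1}/d^c_j$, lemma \ref{lemma:var}
bounds the logarithmic derivatives of all $b^c_j$.
Together with equation \ref{eq:scale}, it also gives
$|\dot a^c_j| \le 2\ell\eps + 2\ell' \max |Z_{ij}|$.
This proves the estimate for $\eps'$.

The entries of the skew-symmetric matrix $Q \dot Q^\ast$ have the form
$\zeta^\ast \dot\xi$, where $\zeta^\ast$ and $\xi^\ast$ are rows of $Q$.
For rows of the same color they have just been bounded.
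If $\xi$ has color $c$ and $\zeta$ does not, differentiate $\xi = \Pi \xi$,
where $\Pi = 1_{I_c}(T)$, to get $\zeta^\ast \dot\xi = \zeta^\ast \dot\Pi \xi$.
In an eigenbasis of $T$, the nonzero entries of $\dot\Pi$ are entries of $\dot T$
divided by differences of eigenvalues from different clusters.
Thus $\|\dot\Pi\| \le \|\dot T\|_F/\gamma \le 2 \sqrt{n} \, (\ell/\gamma) \eps$.
The norm of a matrix is at most $n$ times its largest entry,
and the estimate for $\dot Q$ follows.

For the second inequality, take $B = A$, $y = \sum_c b_0^c e_{(c,1)}$ and $I = \RR$,
so that $\tilde\mu = \mu$. Here $\dot y = E y$, where $E$ multiplies
the coordinates of color $c$ by $\dot b_0^c/b_0^c$.
As $E$ commutes with $A$, the first term of equation \ref{eq:Z} is
$\xi_i^\ast E \xi_j$, of modulus at most $\eps'$.
The second term is a sum over the at most $3n$ nonzero entries of the $\dot A_c$.
Each summand is estimated by proposition \ref{prop:res},
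with $(\mu_c, \mu)$ in the roles of $(\mu, \tilde\mu)$.
Hence $|Z_{ij}| \le K n^4 (\ell'/\gamma) \eps'$.
Lemma \ref{lemma:var} bounds $\eps$ as before,
and this time it bounds all entries of $Q^\ast \dot Q$ directly.
\qed

Measure variations of cluster coordinates as we do those of matrices:
let $|(\dot\alpha, \dot\beta)|$ be the largest of the numbers
$|\dot\alpha_k|$ and $|\dot\beta_k/\beta_k|$.

\begin{theo}
\label{theo:cond}
Let $T = \Phi_\pi(\alpha,\beta) = Q^\ast A Q$ be irreducible, with $\|T\| \le 1$,
and assume that eigenvalues in different clusters are at least $\gamma$ apart,
where $0 < \gamma \le 1$. Then, for every variation of $T$,
\[ |(\dot\alpha, \dot\beta)| + \|\dot Q\| \le \frac{K n^5}{\gamma} \, |\dot T|, \qquad
|\dot T| \le \frac{K n^5}{\gamma} \, |(\dot\alpha, \dot\beta)|. \]
\end{theo}

\proof
Changing signs, we may assume $\beta > 0$.
Use proposition \ref{prop:scales} with $\ell = \ell' = 2$.
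For the first inequality, normalize $\mu$ by $b_0 = 1$, so that $\eps \le |\dot T|$.
By equation \ref{eq:dict}, each $\beta_k$ is a quotient of two numbers $d^c_j$,
whatever the normalization, and so $|(\dot\alpha, \dot\beta)| \le 2n\eps'$.
For the second, take $\mu = \mu_\pi(\alpha,\beta)$.
Each $b^c_j$, $j \ge 0$, is then a product of fewer than $n$ of the $\beta_k$.
Thus $\eps' \le n |(\dot\alpha, \dot\beta)|$, while $|\dot T| \le 2\eps$.
\qed

\section{Growth of perturbations in $QR$ iterations}

Let $T$ be the Jacobi matrix of $\mu$ and $f$ a real function with no zeros
on $\spec T$. Factor $f(T) = Q_f R_f$, with $Q_f$ orthogonal and $R_f$
upper triangular with positive diagonal, and set $T^f = Q_f^\ast T Q_f$.
For $f(x) = x - s$ this is a $QR$ step with shift $s$.
For $f(x) = \prod_m (x - s_m)$ it is the result of the corresponding sequence
of steps, and $Q_f$ is the product of their orthogonal factors.
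For $f = e^{tg}$ it is the Toda flow generated by $g$ (\cite{Symes}, \cite{LST2}).

The columns of $f(T)$ represent the functions $f p_k$ in $L^2(\mu)$.
The Gram--Schmidt process turns them into $f \tilde p_k$,
where $\tilde\mu = f^2 \mu$. Hence $T^f$ is the Jacobi matrix of $\tilde\mu$ and
\begin{equation}
(Q_f)_{kl} = \int p_k \, f \tilde p_l \, d\mu, \qquad
\tilde d_k = (R_f)_{kk} \, d_k.
\label{eq:qr} \end{equation}
Standard perturbation bounds for $Q_f$ involve the condition number of $f(T)$,
which typically grows exponentially with the number of steps.
We shall use them only on clusters where $f$ is almost constant.

\begin{theo}
\label{theo:flow}
Let $T$ be a Jacobi matrix with $\|T\| \le 2$ and let $0 < \gamma \le 1$.
Assume that, on the set of real points at distance less than $\gamma$ from $\spec T$,
the function $f$ is $C^1$, has no zeros and satisfies $|f'/f| \le 1/\gamma$.
Then, for every variation of $T$, with $f$ fixed,
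\[ |\dot T^f| + \|\dot Q_f\| \le \frac{K n^{12}}{\gamma} \, |\dot T|. \]
\end{theo}

\proof
Cut the spectrum at all gaps of length at least $\gamma/n$.
The clusters have diameter less than $\gamma$,
and the hypotheses on $f$ hold on their convex hulls.
We pass from $\mu$, normalized by $b_0 = 1$, to $\tilde\mu = f^2\mu$ in three stages:
split into clusters, multiply each cluster by $f^2$, and merge.
Let $Q$ and $\tilde Q$ be the matrices of section 5 for $\mu$ and $\tilde\mu$,
and factor $f(A_c) = Q_c R_c$ as above. In $L^2(\mu_c)$, expand $p_k$ in the basis $p^c_j$
and $f \tilde p_l$ in the basis $f \tilde p^c_j$. Equation \ref{eq:qr} gives
\begin{equation}
Q_f = Q^\ast \Big( \bigoplus_c Q_c \Big) \tilde Q.
\label{eq:three} \end{equation}

Apply proposition \ref{prop:scales} with separation $\gamma/n$,
$\ell = 4$ and $\ell' = \gamma$. For $\eps' = \max_c |\dot\mu_c|_\gamma$ we obtain
\[ \eps' + \|\dot Q\|/n \le K n^5 \gamma^{-1} |\dot T|. \]

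For the second stage, fix a point $x_c$ in the hull of cluster $c$.
Dividing $f$ by the constant $|f(x_c)|$ affects neither $Q_c$ nor any
logarithmic derivative. We may thus assume $e^{-1} \le |f| \le e$ and
$|f'| \le e/\gamma$ on the hull. Put $F = f(A_c)$. In an eigenbasis of $A_c$,
the entries of $\dot F$ are those of $\dot A_c$ times divided differences of $f$.
Hence $\|\dot F\|_F \le (e/\gamma) \|\dot A_c\|_F \le K \sqrt{n} \, \eps'$.
Also $\|R_c^{-1}\| \le e$. In the identity
\[ Q_c^\ast \dot F R_c^{-1} = Q_c^\ast \dot Q_c + \dot R_c R_c^{-1} \]
the first summand is skew-symmetric and the second is upper triangular,
so each has norm at most $K \sqrt{n} \, \eps'$.
By equation \ref{eq:qr}, the same bound holds for the logarithmic derivatives
of the $\tilde b^c_j$, $j \ge 0$. The derivative of
$\tilde A_c = Q_c^\ast A_c Q_c$ is
$Q_c^\ast \dot A_c Q_c + [\tilde A_c - x_c, Q_c^\ast \dot Q_c]$,
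and $\|\tilde A_c - x_c\| \le \gamma$.
Therefore the variations of the measures $\tilde\mu_c$ have size at most
$\eps'' = K \sqrt{n} \, \eps'$ at scale $\gamma$.

Finally, apply the second inequality of proposition \ref{prop:scales}
to $\tilde\mu$, with the same parameters.
The ratio of $\ell'$ to the separation is $n$, so no new factor $1/\gamma$ appears.
We get $|\dot T^f| \le K n^5 \eps''$, and the derivative of $\tilde Q$
has norm at most $K n^6 \eps''$. Combining the three stages
with equation \ref{eq:three} proves the theorem.
\qed

In particular, if $g$ is $C^1$ and $|g'| \le 1$ on $\RR$,
the time $t$ map of the Toda flow generated by $g$ has condition number
at most $K n^{12} (1 + |t|)$ at every Jacobi matrix of norm at most $2$.

To deal with finite errors, committed at every step,
define the distance between two Jacobi matrices by
\[ d(T,T') = \max\Big( \max_k |a_k - a_k'|, \ \max_k |\log(b_k/b_k')| \Big). \]

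\begin{coro}
\label{coro:qr}
Let $T$ be a Jacobi matrix with $\|T\| \le 1$, let $s_1, \ldots, s_N$
be fixed real numbers outside $\spec T$, and set
\[ f(x) = \prod_{m=1}^N (x - s_m), \qquad
\Gamma = 1 + \sum_{m=1}^N \frac{1}{\dist(s_m, \spec T)}. \]
Then $|\dot T^f| + \|\dot Q_f\| \le K n^{12} \, \Gamma \, |\dot T|$
for every variation of $T$.
Moreover, let $T_0 = T, T_1, \ldots, T_N$ be Jacobi matrices such that
$T_m$ is within distance $\eps$ of the exact $QR$ step with shift $s_m$
applied to $T_{m-1}$. If $16 N \Gamma \eps \le 1$, then
\[ d(T_N, T^f) \le K n^{12} N \Gamma \eps. \]
\end{coro}

\proof
Put $\gamma = 1/(4\Gamma)$. If $\dist(x, \spec T) \le 3\gamma$,
then $|x - s_m| \ge \dist(s_m, \spec T)/4$ for all $m$.
Hence any product of some of the factors of $f$ satisfies the hypotheses of
theorem \ref{theo:flow} at any Jacobi matrix whose eigenvalues
are within $2\gamma$ of those of $T$. This includes the first claim.

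Let $T_m'$ be the exact step applied to $T_{m-1}$, and join $T_m'$ to $T_m$
by a segment in the variables $a_k, \log b_k$.
If $\|T_m'\| \le 2$, all matrices on this segment differ from $T_m'$
by at most $\eps + 4(e^\eps - 1) \le 8\eps$ in norm.
Exact steps preserve the spectrum, so by induction the eigenvalues along all
segments are within $8N\eps \le 2\gamma$ of those of $T$.
Let $f_m = \prod_{j > m} (x - s_j)$.
Integrating the bound of theorem \ref{theo:flow} along the $m$-th segment,
and using $(T_m')^{f_m} = T_{m-1}^{f_{m-1}}$, we get
$d(T_m^{f_m}, T_{m-1}^{f_{m-1}}) \le K n^{12} \Gamma \eps$.
Now add over $m$.
\qed

We do not carry out a rounding error analysis of a particular implementation.
The hypothesis on the errors is, however, a natural one:
by equation \ref{eq:qr}, a step updates $b_k$ by multiplying it by
a quotient of two diagonal entries of the triangular factor.

\section{Examples}

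Return to the matrix $T_\eps$ of the introduction.
Take small intervals $I_1 \ni 0$ and $I_2 \ni 1$ and the word $(1,2,1)$.
By theorem \ref{theo:charts}, there are analytic coordinates on a full
neighborhood of $\diag(0,1,0)$ in which $T$ is conjugate,
by an analytic orthogonal matrix, to
\[ A = \begin{pmatrix} \alpha_1 & 0 & \beta_1\beta_2 \\ 0 & \alpha_2 & 0 \\
\beta_1\beta_2 & 0 & \alpha_3 \end{pmatrix}. \]
The small gap is exactly $((\alpha_1 - \alpha_3)^2 + 4\beta_1^2\beta_2^2)^{1/2}$,
and all the bad behavior of the norming constants comes from diagonalizing
the $2 \times 2$ cluster.
In general, if each $I_c$ is to contain a single eigenvalue of multiplicity $n_c$,
then $\alpha$ is determined and the monomials $\beta_{[k,l)}$ occurring in $A$
must vanish. We recover in this way a union of coordinate subspaces, as in \cite{MT}.

The remaining examples have $n = 2$. If the eigenvalues are $\lambda_- < \lambda_+$, then
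\[ w_\pm^2 = \frac12 \Big( 1 \pm \frac{a_1 - a_2}{\lambda_+ - \lambda_-} \Big), \qquad
b_1 = (\lambda_+ - \lambda_-) \, w_+ w_-. \]
Use two clusters and the chart with $\alpha = (\lambda_-, \lambda_+)$
and $\beta_1 = w_+/w_-$. At $a_1 = a_2 = 0$, $b_1 = \gamma/2$ the gap is $\gamma$ and
\[ \frac{\partial \log \beta_1}{\partial a_1} = \frac{1}{\gamma}, \qquad
\frac{\partial \log b_1}{\partial \alpha_2} = \frac{1}{\gamma}. \]
So the factor $1/\gamma$ is needed in both inequalities of theorem \ref{theo:cond}.

The off-diagonal entry of $T^f$ is
\[ b_1^f = b_1 \, \frac{|f(\lambda_+) f(\lambda_-)|}
{w_+^2 f(\lambda_+)^2 + w_-^2 f(\lambda_-)^2}. \]
Let $f$ be as in corollary \ref{coro:qr}, take $a_1 = 1/2$, $a_2 = 0$,
and let $b_1$ tend to $0$. Then $b_1^f/b_1$ tends to $|f(a_2)/f(a_1)|$,
together with its derivatives in $a_1$ and $a_2$.
If all shifts are negative, $\partial \log b_1^f/\partial a_2$ tends to
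$\sum_m 1/|s_m|$, which is the limit of $\Gamma - 1$.
Thus the dependence on the shifts in the first estimate of
corollary \ref{coro:qr} cannot be improved.
If instead all shifts equal $1$, then $\Gamma$ tends to $2N+1$ while
$\partial b_1^f/\partial b_1$ tends to $2^N$.
No polynomial bound is possible, therefore,
if off-diagonal errors are measured in the absolute sense.

We have made no attempt to optimize the powers of $n$,
and we do not know their correct values.

\end{document}
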